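\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ff}{\mathfrak{F}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Seq}[1]{\underline{#1}}
\newcommand{\ext}[1]{\|{\wedge}#1\|}
\newcommand{\bfi}{\bfseries\itshape}
\DeclareMathOperator{\sech}{sech}

\title{Stochastic echo states without contraction}
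\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-space systems with stochastic inputs are studied in the absence of any contractivity hypothesis. First, every $\tanh$ echo state network whose input weights are non-zero and distinct up to sign is shown to have exactly one causal solution once its input contains an independent linear noise with smooth unbounded innovations. The reservoir matrix and the rest of the input are arbitrary, and the noise may be scalar, arbitrarily weak, and of long memory. The solution attracts all initial states in law and depends continuously on the network and on the input. Second, an exact information balance is proved for these networks, and for a large class of smooth systems, under any stationary input with finite differential entropy rate. For every stationary solution, the entropy rate of the states given the inputs plus the transfer entropy from the states to the inputs equals the sum of the positive Lyapunov exponents. The causal solutions are therefore exactly those that satisfy Pesin's entropy formula. Together, the results show that a chaotic network is a well-posed generative model that admits no causal filter, and they measure the randomness it adds to its input.
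\end{abstract}

\noindent\textbf{Key words:} state-space system, echo state network, echo state property, causality, generative model, Lyapunov exponent, transfer entropy.

\section{Introduction}

A dynamic generative model turns the law of a covariate process into a joint law of covariates and responses. {\bfi State-space systems} are natural candidates for this task. Given a {\bfi state map} $f$, they link an input sequence to a state sequence through the equation
\begin{equation}\label{eq:state}
X_t=f(X_{t-1},U_t).
\end{equation}
The standard example in reservoir computing is the {\bfi echo state network} \cite{Jaeger,JH}
\begin{equation}\label{eq:esn}
f(x,u)=\tanh(Ax+Cu+b),\qquad A\in\R^{N\times N},\quad C\in\R^{N\times d},\quad b\in\R^N,
\end{equation}
where $\tanh$ acts componentwise. If \eqref{eq:state} has exactly one solution for each input sequence, the system has the {\bfi echo state property}, and the map from inputs to states is called its {\bfi filter}. The usual guarantees for this property ask that the reservoir matrix $A$ be small in a suitable norm.

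Building on \cite{MO}, Ortega and Rossmannek \cite{OR1} proposed to ask only for uniqueness of the joint law of states and inputs, among the laws in which the states do not anticipate the future. They proved this {\bfi stochastic echo state property} for systems that contract in conditional mean. They also put forward the idea that a state-space system can create a dependence that is purely probabilistic, with no filter behind it. Contractivity cannot take this idea all the way. The approximations used in \cite{OR1} are functions of the input that form a Cauchy sequence in $L^p$, so the solution found there is still a measurable function of the input. Solutions that are not of this kind are part of the framework of \cite{OR2}. Two questions then arise. Does the network \eqref{eq:esn} define a generative model when it is far from contracting? And how much of the dependence it creates is purely probabilistic?

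Theorem~\ref{thm:esp} answers the first question for \emph{every} reservoir matrix. Let the input be an arbitrary signal plus an independent scalar linear noise with smooth unbounded innovations. If the weights with which the noise reaches the neurons are non-zero and distinct up to sign, then the network has exactly one causal solution. This solution is obtained by running the network from any initial state, and it depends continuously on the network and the input. No genericity is asked of $A$, and the condition on the input weights is necessary for a statement that covers all $A$.

Theorem~\ref{thm:balance} answers the second question, and it needs no linear structure or mixing of the input. Take any stationary input with finite differential entropy rate and any stationary solution, causal or not. Let $\sH$ be the entropy rate of the states given the whole input path. Let $\sT$ be the transfer entropy \cite{Schreiber} from the states to the inputs, that is, the information that the states have about the next input beyond what past inputs reveal. Let $\Lambda$ be the mean sum of the positive Lyapunov exponents. We prove that
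\begin{equation}\label{eq:balance}
\sH+\sT=\Lambda .
\end{equation}
All instability of a solution is thus accounted for either by randomness that the input does not explain or by anticipation of the input. Since causality means $\sT=0$, a solution is causal if and only if $\sH=\Lambda$. The identity holds for all smooth systems that satisfy a rank condition, including the networks above.

We now describe the closest earlier work. The condition on the input weights comes from control theory. Albertini and Dai Pra \cite{ADP} characterized forward accessibility of recurrent networks, and Sontag and Sussmann \cite{SS} showed that this condition makes continuous-time networks controllable for every $A$. For accessible networks with iid Gaussian inputs, uniqueness is within reach of Markov chain methods. However, networks with $\operatorname{rank}[A,C]<N$ are not accessible, and our inputs are neither Markovian nor stationary. Uniqueness for systems driven by non-Markovian noise was proved by Hairer \cite{Hairer} under a quasi-Markov condition, by Varvenne \cite{Varvenne} under decay conditions on a Gaussian moving average, and by Kuksin and Shirikyan \cite{KS} and Gao and Kuksin \cite{GK} for bounded mixing noises. Non-degeneracy of the system is a hypothesis in those results. Here it is proved for all $A$, in a strong form that makes decay rates for the memory of the noise unnecessary. Our gradient estimate follows the control and integration-by-parts scheme of Hairer and Mattingly \cite{HM}, with approximate right inverses in the spirit of \cite{KNS}. The use of the complex poles of $\tanh$ is borrowed from identifiability theory \cite{Fefferman}.

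Several known results are relatives of \eqref{eq:balance}. For iid random diffeomorphisms with an absolutely continuous stationary measure, $\sH=\Lambda$ is the entropy formula of Ledrappier and Young \cite{LY}. For linear systems, the comparison of $\sT$ with $\Lambda$ is the information-theoretic form of Bode's integral \cite{Elia,MD}. The inequality $\sH+\sT\le\Lambda$ merges Ruelle's inequality \cite{Ruelle} with the invariance principle of Ledrappier \cite{Ledrappier} and Crauel \cite{Crauel}. For the reverse inequality we use Yomdin's theory, as was done for autonomous maps in \cite{Kozlovski,Burguet}. To our knowledge, the identity for all solutions and the resulting characterization of causality for dependent inputs are new.

The paper is organized as follows. Section~\ref{sec:prelim} introduces solutions, inputs, and the three rates in \eqref{eq:balance}. Section~\ref{sec:main} states the main results and illustrates their hypotheses. Section~\ref{sec:proof1} proves Theorem~\ref{thm:esp} by way of an abstract result, and Section~\ref{sec:proof2} proves Theorem~\ref{thm:balance}. Section~\ref{sec:concl} concludes. The appendices contain the remaining proofs.

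\section{Preliminaries}\label{sec:prelim}

This section sets up the framework. Throughout, $\Xc\subseteq\R^N$ is compact and convex, and $f\colon\R^N\times\R^d\to\Xc$ is smooth with bounded derivatives of every order. For \eqref{eq:esn}, $\Xc=[-1,1]^N$. We write $|\cdot|$ for Euclidean and $\ell^2$-norms and $\|\cdot\|$ for operator norms. The state reached from $x$ after reading $u\in(\R^d)^n$ is denoted $\Phi_n(x,u)$. Sequences are indexed by $\Z$ and underlined, sequence spaces carry the product topology, and $U_{s:t}=(U_s,\dots,U_t)$.

\subsection{Causal solutions}

Following \cite{OR2}, we require the state equation to hold almost surely. Remark~\ref{rem:law} explains why this is necessary here.

\begin{definition}
Let $\Xi$ be a probability measure on $(\R^d)^{\Z}$. A {\bfi solution} for $\Xi$ is the law of a process $(\Seq X,\Seq U)$ such that $\Seq U\sim\Xi$ and \eqref{eq:state} holds a.s.\ for all $t$. It is {\bfi causal} if $X_{\le t}$ and $U_{>t}$ are conditionally independent given $U_{\le t}$ for every $t$. It is {\bfi functional} if $\Seq X$ is a.s.\ a measurable function of $\Seq U$. The system has the {\bfi stochastic echo state property} for $\Xi$ if there is exactly one causal solution.
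\end{definition}

We denote by $\Seq X^{s,x}$ the sequence that equals $x\in\Xc$ up to time $s$ and follows \eqref{eq:state} afterwards. The next lemma is standard, and a proof is included in Appendix~\ref{app:remarks}.

\begin{lemma}\label{lem:exist}
Every $\Xi$ has a causal solution. If $\Xi$ is stationary, it has a stationary causal solution.
\end{lemma}

\subsection{Inputs}

The two main results use different classes of inputs. A sequence $a\in\ell^2(\N_0)$ is called {\bfi outer} if the convolutions $a*q$, with $q$ finitely supported in $\N_0$, are dense in $\ell^2(\N_0)$. This forces $a_0\ne0$.

\begin{definition}\label{def:noisy}
A {\bfi noisy input} is a process of the form
\[
U_t=S_t+G_t\,e,\qquad G_t=\sum_{j\ge0}a_jZ_{t-j},
\]
where $e\in\R^d$ is a unit vector, $a$ is outer, and the following hold.
\begin{enumerate}[(i)]\itemsep=0em
\item The {\bfi innovations} $Z_t$ are iid, centred, and square integrable. Their density $\varrho$ is absolutely continuous and has finite Fisher information $\int(\varrho')^2/\varrho$.
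\item The {\bfi signal} $\Seq S$ is any $\R^d$-valued process independent of $\Seq Z$.
\end{enumerate}
The noise is {\bfi unbounded} if $\varrho$ does not have compact support.
\end{definition}

The signal may be deterministic or a Bernoulli shift as in \cite{OR1}, and it need not be stationary or integrable. The noise $\Seq G$ may be Gaussian white noise of any positive variance. By Wold's decomposition, it may also be any centred stationary Gaussian process with a log-integrable spectral density.

We write $H$, $h$, and $I$ for Shannon entropy, differential entropy, and mutual information. We freely use their chain rules and the continuity of conditional mutual information along increasing $\sigma$-algebras \cite{Gray}. We also use Gibbs' inequality: if $h(W)$ is finite and $\psi\ge0$ is integrable, then
\begin{equation}\label{eq:gibbs}
h(W)+\E\log\psi(W)\le\log\textstyle\int\psi .
\end{equation}

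\begin{definition}
A stationary input has {\bfi finite entropy rate} if $\E|U_0|<\infty$, the conditional law of $U_1$ given $U_{\le0}$ has a density, and $\bar h:=h(U_1\mid U_{\le0})>-\infty$.
\end{definition}

In this case $h(U_{1:n})=n\bar h+o(n)$. For $d=1$, this class contains every noisy input with a stationary integrable signal, because $\varrho$ is bounded and $\bar h\ge h(a_0Z_0)$. It also contains every stationary integrable process $U_t=m_t+s_tZ_t$ in which $m_t$ and $s_t$ are measurable functions of $Z_{<t}$ and $\log|s_t|$ is integrable. Non-linear autoregressions and GARCH models are of this form.

\subsection{Entropy rates and Lyapunov exponents}

Let $(\Seq X,\Seq U)\sim\mu$ be a stationary solution. For a finite Borel partition $\Pc$ of $\Xc$, let $\Pc(x)$ be the cell containing $x$, and set
\[
\sH_m(\Pc)=\lim_{\ell\to\infty}\frac1\ell H\big(\Pc(X_m),\Pc(X_{2m}),\dots,\Pc(X_{\ell m})\mid\Seq U\big).
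\]
The {\bfi conditional entropy rate} and the {\bfi transfer entropy} of $\mu$ are
\[
\sH(\mu)=\sup_{\Pc}\sH_1(\Pc),\qquad \sT(\mu)=I(X_{\le0};U_1\mid U_{\le0}).
\]
Functional solutions have $\sH(\mu)=0$. By stationarity and the chain rule, $I(X_{\le0};U_{1:n}\mid U_{\le0})\le n\sT(\mu)$. Hence $\mu$ is causal if and only if $\sT(\mu)=0$.

For a matrix $J$ with singular values $s_i$, put $\ext{J}=\prod_i\max\{1,s_i\}=\max_{k\ge0}\|\wedge^kJ\|$. This quantity is submultiplicative. Let $J_n=\partial_x\Phi_n(X_0,U_{1:n})$. By Kingman's theorem, $n^{-1}\log\ext{J_n}$ converges a.s.\ and boundedly. The limit is the sum of the positive Lyapunov exponents, and we denote its expectation by $\Lambda(\mu)$.

\section{The stochastic echo state property without contraction}\label{sec:main}

We first introduce the conditions that take the place of contractivity and then state the results.

\subsection{Separated weights and compensable systems}

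\begin{definition}
A matrix or column vector is {\bfi separated} if its rows are non-zero and no two of them agree up to sign. A state map is {\bfi compensable} if there is an $L\in\N$ such that, for every $x\in\Xc$ and Lebesgue-a.e.\ $u\in(\R^d)^L$, the range of $\partial_x\Phi_L(x,u)$ is contained in the range of $\partial_u\Phi_L(x,u)$.
\end{definition}

Compensability says that an infinitesimal change of the initial state can be undone by changing the inputs. It holds, for instance, if $\partial_uf$ is surjective. Input weights drawn from a density are a.s.\ separated, and if $C$ is separated, then so is $Ce$ for a.e.\ $e$.

\begin{proposition}\label{prop:comp}
If $C$ is separated, then the network \eqref{eq:esn} is compensable with $L=N+2$, for all $A$ and $b$.
\end{proposition}

\subsection{The main results}

For a bounded $C^1$-function $\varphi$ with bounded gradient, let $\|\varphi\|_{C^1}=\sup|\varphi|+\sup|\nabla\varphi|$.

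\begin{theorem}[\textbf{Stochastic echo state theorem for arbitrary reservoirs}]\label{thm:esp}
Let $\Xi$ be the law of a noisy input, and consider a network \eqref{eq:esn} in which $Ce$ is separated and $A$ and $b$ are arbitrary.
\begin{enumerate}[\upshape(i)]\itemsep=0em
\item The number of pairwise singular causal solutions for $\Xi$ has a finite bound that is independent of the signal.
\end{enumerate}
If the noise is unbounded, then the following hold as well.
\begin{enumerate}[\upshape(i)]\itemsep=0em\setcounter{enumi}{1}
\item There is exactly one causal solution $\mu^\Xi$. It is stationary if $\Xi$ is.
\item There are $M,\alpha>0$, independent of the signal, such that for all $s\in\Z$, $x\in\Xc$, and $n,k\in\N$, and every function $\varphi$ of the states and inputs at the times $s+n+1,\dots,s+n+k$,
\[
\Big|\E\varphi(\Seq X^{s,x},\Seq U)-\int\varphi\,d\mu^\Xi\Big|\le Mn^{-\alpha}\|\varphi\|_{C^1}.
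\]
\item For fixed $e$ and $\varrho$, the solution depends continuously on $(A,C,b,a,\Xi)$, with the $\ell^2$-topology for $a$ and the weak topology for laws.
\end{enumerate}
\end{theorem}

Item (iv) is a stochastic fading memory property in the sense of \cite{OR1}. Item (iii) justifies sampling by discarding an initial transient, with an error bound that does not grow with the length $k$ of the sample. It does not say that two runs with the same input approach each other. The next theorem shows what happens when the solution is unstable.

\begin{theorem}[\textbf{Information balance}]\label{thm:balance}
Let $f$ be compensable, for example a network \eqref{eq:esn} with separated $C$. Let $\Xi$ be stationary with finite entropy rate. Then every stationary solution $\mu$ for $\Xi$ satisfies
\[
\sH(\mu)+\sT(\mu)=\Lambda(\mu).
\]
In particular, $\mu$ is causal if and only if $\sH(\mu)=\Lambda(\mu)$. If $\mu$ is functional, then it is causal if and only if it has a.s.\ no positive Lyapunov exponent.
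\end{theorem}

Positive exponents occur for every scalar input of this kind, as we prove in Appendix~\ref{app:chaos}.

\begin{proposition}\label{prop:chaos}
Let $d=1$, let $\Xi$ be stationary with finite entropy rate, and let $h_0>0$. There is a network \eqref{eq:esn} with separated $C$ whose stationary causal solutions for $\Xi$ all satisfy $\sH(\mu)\ge h_0$.
\end{proposition}

\begin{example}[\textbf{Purely probabilistic dependence}]
Take a scalar stationary integrable signal, add independent Gaussian white noise, and use the network of Proposition~\ref{prop:chaos}. By Theorem~\ref{thm:esp}, it has a unique causal solution, which depends continuously on the input and can be sampled. Even when the whole input path is known, the states have entropy at least $h_0$ per step. No measurable causal filter exists on any set of inputs of full measure, because it would yield a second causal solution.
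\end{example}

\begin{remark}\label{rem:sharp}
If $Ce$ is not separated, then some $A$ admits two causal solutions for a Gaussian white noise input (see Appendix~\ref{app:remarks}). Unboundedness cannot be dropped from (ii), since $\tanh(2x+u)$ has two disjoint invariant intervals for small $|u|$. The same neuron, with zero input and the solution $\Seq X=0$, has $\sH=\sT=0$ and $\Lambda=\log2$. Thus Theorem~\ref{thm:balance} needs its hypothesis on the input.
\end{remark}

\begin{remark}\label{rem:law}
In \cite{OR1}, the state equation is imposed in law. With that convention, uniqueness forces a solution to be functional. Indeed, resampling the $X_t$ independently from their conditional laws given $\Seq U$ preserves causality and the equation in law. If this does not change the joint law, then $X_t=f(X_{t-1},U_t)$ is conditionally independent of $X_{t-1}$ given $\Seq U$, and so it is a function of $\Seq U$.
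\end{remark}

\begin{example}[\textbf{Hidden and observed causality}]
Causality in \cite{OR1} refers to hidden inputs that generate $\Seq U$. Theorem~\ref{thm:balance} measures the difference from our notion. Let $f(x,u)=\tanh(\gamma x+u)$ with $\gamma>0$, and let $U_t=Z_t-\gamma\tanh Z_{t-1}$ with iid standard Gaussian $Z_t$. Then $X_t=\tanh Z_t$ is a solution that is causal with respect to $\Seq Z$. The maps $f(\cdot,u)$ are monotone, so the number of itineraries through a partition into intervals grows at most linearly in time. Hence $\sH=0$ by \eqref{eq:power} below, and
\[
\sT=\max\{0,\ \log\gamma+\E\log\sech^2Z_0\}.
\]
This solution anticipates the observed input exactly when it is unstable.
\end{example}

\section{Proof of the stochastic echo state theorem}\label{sec:proof1}

We prove an abstract forgetting result in Section~\ref{sec:abstract}, verify its hypothesis for networks in Section~\ref{sec:rank}, and deduce Theorem~\ref{thm:esp} in Section~\ref{sec:finish}.

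The plan is to compensate a change of the initial state by shifting the innovations. Because the noise has memory, each correction leaves a residue in all later inputs, and that residue has to be corrected in turn. Outerness makes the residue small in $\ell^2$ but not necessarily in $\ell^1$, so residues could accumulate. We prevent this by choosing corrections with conditional mean zero, which makes their residues orthogonal.

\subsection{Forgetting in an abstract framework}\label{sec:abstract}

Let $\Ff$ be a set of $C^1$-maps $F\colon\R^N\times\R\to\Xc$ with uniformly bounded first derivatives. Assume that $\Ff$ is compact for locally uniform convergence of the maps and their first derivatives, and that it is invariant under the translations $F\mapsto F(\cdot,m+\cdot)$, $m\in\R$. For $\mathbf F\in\Ff^L$ and $v\in\R^L$, let $\Phi_{\mathbf F}(x,v)=x_L$, where $x_0=x$ and $x_t=F_t(x_{t-1},v_t)$. Consider the following conditions.
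\begin{itemize}\itemsep=0em
\item[(R)] There is an $L$ such that, for all $x\in\Xc$, $\mathbf F\in\Ff^L$, and $\theta\in\R^L$,
\[
\partial_x\Phi_{\mathbf F}(x,v)\,\R^N\subseteq\partial_v\Phi_{\mathbf F}(x,v)\,\theta^\perp\qquad\text{for a.e. }v\in\R^L .
\]
\item[(S)] For each $F\in\Ff$, $\max_{x\in\Xc}\|\partial_xF(x,v)\|\to0$ as $|v|\to\infty$.
\end{itemize}
Let $a$ and $\Seq Z$ be as in Definition~\ref{def:noisy}. Given $F_1,F_2,\ldots\in\Ff$ and $x\in\Xc$, set
\[
\Gamma_t=\sum_{s=1}^ta_{t-s}Z_s,\qquad X_0=x,\qquad X_t=F_t(X_{t-1},\Gamma_t),\qquad
P_n\varphi(x)=\E\varphi\big((X_t,\Gamma_t)_{n<t\le n+k}\big).
\]

\begin{theorem}\label{thm:abstract}
Under {\upshape(R)}, there are $M_0$ and a sequence $\epsilon_n\le M_0$ with $\epsilon_n\to0$ such that
\begin{equation}\label{eq:grad}
|P_n\varphi(x)-P_n\varphi(x')|\le\big(M_0\sup|\varphi|+\epsilon_n\sup|\nabla\varphi|\big)\,|x-x'|
\end{equation}
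for all $(F_t)_t$, $n\ge0$, $k\ge1$, $\varphi$, and $x,x'\in\Xc$. If also {\upshape(S)} holds and the noise is unbounded, then there are $M_1,\alpha>0$ such that, for the same data and $n\ge1$,
\begin{equation}\label{eq:forget}
|P_n\varphi(x)-P_n\varphi(x')|\le M_1n^{-\alpha}\|\varphi\|_{C^1}.
\end{equation}
The constants $M_0,M_1,\alpha$ can be chosen uniformly on an $\ell^2$-neighbourhood of $a$.
\end{theorem}

\begin{proof}
\emph{Step 1: centred feedback.} Let $\zeta=Z_{1:L}$, and let $T$ be the lower triangular $L\times L$ matrix with entries $a_{t-s}$. It is invertible, so $T\zeta$ has a density. We claim that there is a finite set $\Kc$ of smooth compactly supported maps $K\colon\R^L\to\R^{L\times N}$ with $\E K(\zeta)=0$ such that
\begin{equation}\label{eq:feedback}
\min_{K\in\Kc}\E\big\|\partial_x\Phi_{\mathbf F}(x,T\zeta)+\partial_v\Phi_{\mathbf F}(x,T\zeta)K(\zeta)\big\|^2<\tfrac18\qquad\text{for all }(x,\mathbf F)\in\Xc\times\Ff^L .
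\end{equation}
Fix $(x,\mathbf F)$, and work with square integrable functions of $\zeta$. Suppose that an $\R^N$-valued function $p$ is orthogonal to $\partial_v\Phi_{\mathbf F}\,g$ for all centred $\R^L$-valued $g$. Then $(\partial_v\Phi_{\mathbf F})^\top p$ is a.s.\ equal to a constant $\theta$. Hence $p$ a.s.\ annihilates $\partial_v\Phi_{\mathbf F}\,\theta^\perp$, and by (R) it annihilates every column of $\partial_x\Phi_{\mathbf F}$. These columns therefore lie in the closure of $\{\partial_v\Phi_{\mathbf F}\,g:\E g=0\}$. Centred smooth compactly supported functions are dense among all centred ones, so a suitable $K$ exists for $(x,\mathbf F)$. By dominated convergence, it also works nearby. Compactness gives the claim.

Let $M\ge1$ bound the elements of $\Kc$, their first derivatives, and the first derivatives of all compositions of at most $L$ maps from $\Ff$.

\emph{Step 2: approximate inversion of the noise.} There is a finitely supported $q$ such that
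\begin{equation}\label{eq:inverse}
a*q=\delta_0+r,\qquad r_0=\dots=r_{L-1}=0,\qquad 2M^4L|r|^2<\tfrac14 .
\end{equation}
Indeed, the first $L$ entries of $q$ are determined by a triangular system. By outerness, the later entries can be chosen to make $r$ as small as we please.

If $a$ is changed slightly in $\ell^2$, then \eqref{eq:feedback} persists by compactness. So does \eqref{eq:inverse}, with bounded $\|q\|_{\ell^1}$, after the first $L$ entries of $q$ are recomputed. This will give the asserted uniformity.

\emph{Step 3: the controlled variation.} Let $B_j=\{(j-1)L+1,\dots,jL\}$, $\zeta^j=(Z_t)_{t\in B_j}$, and $\Gc_j=\sigma(Z_{1:jL})$. On $B_j$, the sequence $\Gamma$ equals $T\zeta^j$ plus a $\Gc_{j-1}$-measurable vector. Absorbing that vector into the maps $F_t$ gives a $\Gc_{j-1}$-measurable $\mathbf F^j\in\Ff^L$. Let $K^j$ be the first element of $\Kc$ that attains the minimum in \eqref{eq:feedback} for $(X_{(j-1)L},\mathbf F^j)$.

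Fix a unit vector $\dot X_0$. Define, block by block,
\[
g^j=K^j(\zeta^j)\dot X_{(j-1)L},\qquad \omega=q*g,\qquad\dot\Gamma=a*\omega=g+r*g,\qquad
\dot X_t=\partial_xF_t\,\dot X_{t-1}+\partial_vF_t\,\dot\Gamma_t .
\]
Here $g$ is the sequence that equals $g^j$ on $B_j$ and vanishes for $t\le0$, and the derivatives are taken at $(X_{t-1},\Gamma_t)$. Each of these random variables is bounded.

Let $\rho^j$ be the restriction of $r*g$ to $B_j$. By \eqref{eq:inverse}, it is a deterministic linear function of $g^1,\dots,g^{j-1}$. Since $\E[g^i\mid\Gc_{i-1}]=0$, the contributions of different blocks are orthogonal. With $\eta_j=\E|\dot X_{jL}|^2$ and $R_l=\sum_{s,s'=1}^Lr_{lL+s-s'}^2$, we obtain
\[
\E|\rho^j|^2\le M^2\sum_{i=1}^{j-1}R_{j-i}\,\eta_{i-1},\qquad\sum_{l\ge1}R_l\le L|r|^2 .
\]
Moreover, $\dot X_{jL}=(\partial_x\Phi_{\mathbf F^j}+\partial_v\Phi_{\mathbf F^j}K^j(\zeta^j))\dot X_{(j-1)L}+\partial_v\Phi_{\mathbf F^j}\rho^j$. Applying \eqref{eq:feedback} conditionally on $\Gc_{j-1}$ yields
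\[
\eta_j\le\tfrac14\eta_{j-1}+2M^4\sum_{i=1}^{j-1}R_{j-i}\,\eta_{i-1}.
\]
Let $\bar\eta$ solve this recursion with equality and $\bar\eta_0=1$. The coefficients sum to at most $\frac12$, so $\eta_j\le\bar\eta_j$ and $\sum_j\bar\eta_j\le2$. In particular, $\E|g^j|^2\le M^2\bar\eta_{j-1}$ and $\E|\rho^j|^2\le\bar\eta_j$. For $t\in B_j$ we have $|\dot X_t|\le M(|\dot X_{(j-1)L}|+|g^j|+|\rho^j|)$. Hence, for some $M'$ depending only on $M$ and $L$,
\begin{equation}\label{eq:tail}
\sum_{t>n}\E\big[|\dot X_t|^2+\dot\Gamma_t^2\big]\le M'\sum_{j\ge0,\ j>n/L-1}\bar\eta_j=:\epsilon_n^2 .
\end{equation}

\emph{Step 4: integration by parts.} Choose $\ell$ with $\ell L\ge n+k$. Regard $\Psi=\varphi((X_t,\Gamma_t)_{n<t\le n+k})$ as a function of $x$ and $Z_{1:\ell L}$. The chain rule gives
\begin{equation}\label{eq:chain}
\partial_x\Psi\,\dot X_0=\nabla\varphi\cdot(\dot X_t,\dot\Gamma_t)_{n<t\le n+k}-\sum_{t=1}^{\ell L}\omega_t\,\partial_{Z_t}\Psi .
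\end{equation}
For $t\in B_j$, the variable $\omega_t$ is $\Gc_j$-measurable and depends on $\zeta^j$ only through the smooth function $K^j$. Let $\sigma=-\varrho'/\varrho$. Integration by parts in the single variable $Z_t$, for each $t$, shows that
\[
\E\sum_{t=1}^{\ell L}\omega_t\,\partial_{Z_t}\Psi=\E\Big[\Psi\sum_{j=1}^{\ell}\Delta_j\Big],\qquad
\Delta_j=\sum_{t\in B_j}\big(\omega_t\,\sigma(Z_t)-\partial_{Z_t}\omega_t\big).
\]
No regularity of $\omega_t$ in the earlier blocks is needed for this. The same computation gives $\E[\Delta_j\mid\Gc_{j-1}]=0$.

Put $y_s=|\dot X_{(i-1)L}|$ for $s\in B_i$ and $y_s=0$ for $s\le0$. For $t\in B_j$, both $|\omega_t|$ and $|\partial_{Z_t}\omega_t|$ are at most $\bar\omega_t=M\sum_l|q_l|y_{t-l}$, which is $\Gc_{j-1}$-measurable. By orthogonality and Young's inequality,
\[
\E\Big(\sum_{j\le\ell}\Delta_j\Big)^2\le L\,\E(1+|\sigma(Z_0)|)^2\sum_t\E\bar\omega_t^2\le2L^2M^2\|q\|_{\ell^1}^2\,\E(1+|\sigma(Z_0)|)^2 .
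\]
The right-hand side is finite because the Fisher information is. Taking expectations in \eqref{eq:chain} and using \eqref{eq:tail} bounds $|\nabla P_n\varphi(x)|$ by $M_0\sup|\varphi|+\epsilon_n\sup|\nabla\varphi|$. Since $\Xc$ is convex, \eqref{eq:grad} follows.

\emph{Step 5: saturation.} The probability that $\max_{x\in\Xc}\|\partial_xF(x,a_0Z_0)\|<\frac12$ is positive by (S) and unboundedness. It is lower semicontinuous in $(F,a_0)$. It is thus at least some $p_0\in(0,1)$ on $\Ff$, locally uniformly in $a_0$. Call the time $t$ contracting if $\max_{x\in\Xc}\|\partial_xF_t(x,\Gamma_t)\|<\frac12$. By translation invariance, this event has conditional probability at least $p_0$ given $Z_{1:t-1}$.

Let $\tau$ be the end of the first run of $m$ consecutive contracting times. Then $\mathbb P(\tau>n)\le\exp(-p_0^m\lfloor n/m\rfloor)$. Drive the trajectories from $x$ and $x'$ with the same noise. On $\{\tau=t\}$, their distance at time $t$ is at most $2^{-m}\operatorname{diam}\Xc$. Given $Z_{1:t}$ with $t\le n$, the later evolution has the original form, with translated maps and a translated $\varphi$. So \eqref{eq:grad} gives
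\[
|P_n\varphi(x)-P_n\varphi(x')|\le\Big(2\exp\big(-p_0^m\lfloor n/m\rfloor\big)+M_02^{-m}\operatorname{diam}\Xc\Big)\|\varphi\|_{C^1}.
\]
For large $n$, take $m=\lfloor\log n/(2\log(1/p_0))\rfloor$. This proves \eqref{eq:forget} with $\alpha=\log2/(2\log(1/p_0))$.
\end{proof}

\subsection{The rank condition for echo state networks}\label{sec:rank}

The linearized network is a product of matrices whose factors are tied together by the trajectory. The key to (R) is that these ties impose no polynomial relations. We start with a fact in one variable.

\begin{lemma}\label{lem:indep}
Let $c\in\R^n$ be separated, let $z\in\R^n$, and put $\tau_\alpha(s)=\alpha\cdot\tanh(z+cs)$. Then $\tau_\alpha$ is non-constant for $\alpha\ne0$. Moreover, the functions $s\mapsto\exp(\tau_\alpha(s)+\lambda s)$, with $(\alpha,\lambda)\in\R^n\times\R$, are linearly independent on $\R$.
\end{lemma}

\begin{proof}
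The function $\tau_\alpha$ is meromorphic on $\mathbb C$. If $\alpha\neq0$, let $i$ maximize $|c_i|$ among the indices with $\alpha_i\ne0$. The $i$-th summand has a pole at distance $\pi/(2|c_i|)$ from the real axis, and the poles of the other summands are further away. So $\tau_\alpha$ has a pole, and $e^{\tau_\alpha}$ is not meromorphic.

Suppose that $\sum_{j=1}^km_je^{\tau_{\alpha_j}}=0$ for distinct $\alpha_j$ and non-zero meromorphic $m_j$, with $k$ minimal. Then $k\ge2$, and the identity holds on the complement of a discrete subset of $\mathbb C$. After dividing by the first term, we may assume that $m_1=1$ and $\alpha_1=0$. Differentiation gives a shorter relation, so all its terms vanish. Thus $m_2e^{\tau_{\alpha_2}}$ is a non-zero constant, which is impossible. It remains to note that the entire functions $e^{\lambda s}$ are linearly independent.
\end{proof}

In the next two lemmas, we fix $x_0\in[-1,1]^N$ and maps $F_t(x,v)=\tanh(A_tx+c_tv+\beta_t)$, $1\le t\le L$, with separated $c_t$. We allow $\beta_t\in[-\infty,\infty]^N$ and put $\tanh(\pm\infty)=\pm1$. Let $x_t(v)$ be the trajectory for the inputs $v\in\R^L$. Let $I_t$ be the set of indices at which $\beta_t$ is finite, and let $I_0=\emptyset$. The coordinates of $x_t(v)$ outside $I_t$ are constant. Those in $I_t$ form a vector
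\[
y_t(v)=\tanh z_t(v),\qquad z_t(v)=\tilde A_ty_{t-1}(v)+\tilde c_tv_t+\tilde\beta_t ,
\]
where $\tilde A_t$ and $\tilde c_t$ are submatrices of $A_t$ and $c_t$, and $\tilde\beta_t$ is a finite constant vector.

\begin{lemma}[\textbf{Decoupling}]\label{lem:decouple}
Let $P$ be a polynomial such that $P(y_1(v),\dots,y_L(v))=0$ for all $v\in\R^L$. Then $P(y_1(v^1),\dots,y_L(v^L))=0$ for all $v^1,\dots,v^L\in\R^L$.
\end{lemma}

\begin{proof}
The functions $v\mapsto\exp\sum_{t=1}^L(\alpha_t\cdot y_t(v)+\lambda_tv_t)$, indexed by $(\alpha,\lambda)$, are linearly independent. To see this, group a linear relation by $(\alpha_L,\lambda_L)$, apply Lemma~\ref{lem:indep} in the variable $v_L$, and use induction on $L$.

Multiply $P(\tanh z_1,\dots,\tanh z_L)$ by $\prod_{t,i}(1+e^{2z_{t,i}})^{\deg P}$. The result is a finite linear combination of exponentials $\exp\sum_t\nu_t\cdot z_t$. Substitute $z_t=z_t(v^t)$, and collect the terms with the same values of $\alpha_{t-1}=\tilde A_t^\top\nu_t$ and $\lambda_t=\nu_t\cdot\tilde c_t$ for all $t$. This gives
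\[
\sum_{\alpha,\lambda}\gamma_{\alpha,\lambda}\exp\sum_{t=1}^L\big(\alpha_{t-1}\cdot y_{t-1}(v^t)+\lambda_tv^t_t\big),
\]
with coefficients that do not depend on $v^1,\dots,v^L$. The sum vanishes whenever $v^1=\dots=v^L$. By linear independence, all $\gamma_{\alpha,\lambda}$ are zero, so the sum vanishes identically.
\end{proof}

\begin{lemma}\label{lem:rank}
If $L=N+2$, then the inclusion in {\upshape(R)} holds at $x_0$ for these maps, for every $\theta$ and a.e.\ $v$.
\end{lemma}

\begin{proof}
Let $D_t=\operatorname{diag}(1-x_{t,i}^2)$ and $\Pi_t=D_LA_L\cdots D_{t+1}A_{t+1}$, with $\Pi_L$ the identity. Then $\partial_{v_t}\Phi_{\mathbf F}=\Pi_tD_tc_t$. The range of $\partial_x\Phi_{\mathbf F}=\Pi_0$ is contained in $\Pi_t\R^{I_t}$ for each $t\ge1$, where $\R^{I_t}\subseteq\R^N$ is the coordinate subspace.

Put $\xi_t(v)=(\Pi_tD_tc_t,\theta_t)\in\R^{N+1}$. Let $k_t$ be the maximum over $v$ of the rank of $(\xi_t,\dots,\xi_L)$, and let $k_{L+1}=0$. Since $k_1\le N+1<L$, there is a $t$ with $k_t=k_{t+1}=:k$. By analyticity, the space $E(v)=\operatorname{span}(\xi_{t+1}(v),\dots,\xi_L(v))$ has dimension $k$ for a.e.\ $v$. Fix such a $v$.

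The minors of order $k+1$ of $(\xi_t,\dots,\xi_L)$ are polynomials in $y_t,\dots,y_L$ that vanish along every trajectory. By Lemma~\ref{lem:decouple}, they still vanish if we replace $y_t(v)$ by $\tanh(z_t(v)+\tilde c_ts)$ while keeping $y_{t+1}(v),\dots,y_L(v)$. Therefore
\[
(\Pi_t(v)\,w(s),\theta_t)\in E(v)\quad\text{for all }s\in\R,\qquad
w(s)=\big(c_{t,i}\sech^2(z_{t,i}(v)+c_{t,i}s)\big)_{i\in I_t}.
\]
Letting $s\to\infty$ gives $(0,\theta_t)\in E(v)$, and hence $(\Pi_t(v)w(s),0)\in E(v)$ for all $s$. The vectors $w(s)$ span $\R^{I_t}$ by the first assertion of Lemma~\ref{lem:indep}. So $\Pi_t(v)\R^{I_t}\times\{0\}\subseteq E(v)$. This says that every vector in $\Pi_t(v)\R^{I_t}$ has the form $\partial_v\Phi_{\mathbf F}\,g$ with $\theta\cdot g=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Choose $e$ such that $Ce$ is separated. For any $u\in(\R^d)^L$, apply Lemma~\ref{lem:rank} with $A_t=A$, $c_t=Ce$, $\beta_t=Cu_t+b$, and $\theta=0$. It gives the inclusion of ranges at $(u_t+v_te)_t$ for a.e.\ $v$. Fubini's theorem completes the proof.
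\end{proof}

\subsection{Proof of the main result}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:esp}]
Let $\Ff$ consist of the maps $\tanh(A'x+c'v+\beta)$, where $\beta\in[-\infty,\infty]^N$ and $(A',c')$ ranges over a compact neighbourhood of $(A,Ce)$ on which $c'$ is separated. This family is compact and translation invariant, has bounded derivatives, and satisfies (S). It satisfies (R) by Lemma~\ref{lem:rank}.

Let $\mu$ be a causal solution. Starting from $(\Seq S,\Seq Z)$, draw $\Seq X$ from its conditional law under $\mu$ given $\Seq U$. By causality, the conditional law of $X_s$ given $(\Seq S,\Seq Z)$ depends only on $U_{\le s}$. Hence $Z_{>s}$ is independent of $(X_s,\Seq S,Z_{\le s})$.

Given $(\Seq S,Z_{\le s})$, we have $U_{s+t}=u_t+\Gamma_te$, where $u_t$ is known and $\Gamma$ is built from $Z_{>s}$ as in Section~\ref{sec:abstract}. The evolution after time $s$ is thus that of Theorem~\ref{thm:abstract}, with biases $\beta_t=Cu_t+b$. For $\varphi$ as in (iii), substituting $u_t+\Gamma_te$ for the inputs increases neither $\sup|\varphi|$ nor $\sup|\nabla\varphi|$. We obtain a random function $P_n\varphi$, determined by $(\Seq S,Z_{\le s})$, such that
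\begin{equation}\label{eq:rep}
\int\varphi\,d\mu=\E\,P_n\varphi(X_s),\qquad\E\varphi(\Seq X^{s,x},\Seq U)=\E\,P_n\varphi(x).
\end{equation}

Suppose that the noise is unbounded. By \eqref{eq:forget} and \eqref{eq:rep}, every causal solution satisfies the bound in (iii). Fixing the window and letting $s\to-\infty$ shows that all causal solutions have the same finite-dimensional distributions. Together with Lemma~\ref{lem:exist}, this proves (ii) and (iii). The constants in (iii) are locally uniform in $(A,C,b,a)$. For fixed $s$ and $x$, the number $\E\varphi(\Seq X^{s,x},\Seq U)$ is continuous in $(A,C,b,\Xi)$. So $\int\varphi\,d\mu^\Xi$ is a locally uniform limit of continuous functions, which proves (iv).

For (i), let $\mu^1,\dots,\mu^m$ be pairwise singular causal solutions. Realize them as above with state processes $\Seq X^1,\dots,\Seq X^m$ over the same $(\Seq S,\Seq Z)$. Let $\eta<1/(3m^2)$. By approximation in $L^1(\sum_j\mu^j)$, there are $[0,1]$-valued $C^1$-functions $\varphi^i$ of a common finite window, with bounded gradients, such that $\int\varphi^id\mu^i>1-\eta$ and $\int\varphi^id\mu^j<\eta$ for $j\ne i$. If $s$ is far enough in the past, then all $P_n\varphi^i$ are $2M_0$-Lipschitz by \eqref{eq:grad}. By \eqref{eq:rep} and Markov's inequality, with positive probability we have $P_n\varphi^i(X^i_s)>\frac23$ and $P_n\varphi^i(X^j_s)<\frac13$ for all $i\ne j$. Thus $\Xc$ contains $m$ points at mutual distances at least $1/(6M_0)$, which bounds $m$.
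\end{proof}

\section{Proof of the information balance}\label{sec:proof2}

We prove the two inequalities in Theorem~\ref{thm:balance} separately and drop $\mu$ from the notation. Let $\Pc_\epsilon$ be the partition of $\Xc$ by the grid of dyadic mesh $\epsilon$. We first note that
\begin{equation}\label{eq:power}
\sH_m(\Pc)\le m\sH\quad\text{for all }\Pc,\qquad\lim_{\epsilon\to0}\sH_m(\Pc_\epsilon)=m\sH .
\end{equation}
The inequality is immediate from the definitions. For the limit, observe that every $\Pc$ satisfies
\[
m\sH_1(\Pc)\le\sH_m(\Pc_\epsilon)+H\big(\Pc(X_0),\dots,\Pc(X_{m-1})\mid\Pc_\epsilon(X_0),\Seq U\big).
\]
The last term tends to zero because $X_0,\dots,X_{m-1}$ are functions of $(X_0,\Seq U)$.

\subsection{The upper bound}

This half uses neither compensability nor the entropy rate of the input.

\begin{lemma}\label{lem:upper}
Every stationary solution satisfies $\sH+\sT\le\Lambda$.
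\end{lemma}

\begin{proof}
Fix $m$ and put $Y_t=\Pc_\epsilon(X_t)$. Expand $H(Y_0,Y_m\mid U_{\le m})$ in both orders. Since $H(Y_m\mid U_{\le m})=H(Y_0\mid U_{\le0})$, we get
\begin{equation}\label{eq:twoways}
H(Y_m\mid Y_0,U_{\le m})=I(Y_0;U_{1:m}\mid U_{\le0})+H(Y_0\mid Y_m,U_{\le m}).
\end{equation}
If $\epsilon$ is small in terms of $m$, Taylor's formula shows that $\Phi_m(\cdot,U_{1:m})$ maps the cell $Y_0$ into the $\epsilon$-neighbourhood of the ellipsoid $\{X_m+J_my:|y|\le\sqrt N\epsilon\}$. The image thus meets at most $\kappa_N\ext{J_m}$ cells, where $\kappa_N$ depends only on $N$. So the left-hand side of \eqref{eq:twoways} is at most $\log\kappa_N+\E\log\ext{J_m}$.

The last term in \eqref{eq:twoways} is at least $H(Y_0\mid Y_m,Y_{2m},\dots,\Seq U)=\sH_m(\Pc_\epsilon)$. As $\epsilon\to0$, the mutual information increases to
\[
I(X_0;U_{1:m}\mid U_{\le0})=\sum_{j=0}^{m-1}I(X_{-j};U_1\mid U_{\le0})=\sum_{j=0}^{m-1}I(X_{-j:0};U_1\mid U_{\le0}).
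\]
Here we used the chain rule, stationarity, and the fact that $X_{-j:0}$ is a function of $(X_{-j},U_{\le0})$. By \eqref{eq:power},
\[
m\sH+\sum_{j=0}^{m-1}I(X_{-j:0};U_1\mid U_{\le0})\le\log\kappa_N+\E\log\ext{J_m}.
\]
The summands increase to $\sT$. Divide by $m$ and let $m\to\infty$.
\end{proof}

\subsection{The lower bound}

The idea is to hide $L$ consecutive inputs and to locate them from what happens afterwards. Because of expansion, the next $n$ inputs and a coarse record of the states together reveal about $n\Lambda$ nats about the hidden inputs. The inputs alone reveal at most about $n\sT$, and the record adds at most about $n\sH$.

For a $C^r$-map $g$, let $\|g\|_r=\max_{1\le s\le r}\sup\|D^sg\|$. We use the following reparametrization theorem of Yomdin \cite{Yomdin}, in the form due to Gromov \cite[Section 3]{Gromov}.

\begin{theorem}[Yomdin, Gromov]\label{thm:yomdin}
For all $k,N,r\in\N$ there is a constant $\kappa$ with the following property. If $g\colon[0,1]^k\to\R^N$ is $C^r$ and $B$ is a ball of radius one, then $g^{-1}(B)$ is covered by the images of at most $\kappa\max\{1,\|g\|_r\}^{k/r}$ maps $\psi\colon[0,1]^k\to[0,1]^k$ of class $C^r$ with $\|g\circ\psi\|_r\le1$.
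\end{theorem}

\begin{lemma}\label{lem:volume}
For all $L\in\N$ and $\delta>0$, there are $m\in\N$ and $\epsilon,M>0$ such that the following holds. Let $n=\ell m$, $x\in\Xc$, and $v\in(\R^d)^n$. For $w\in(\R^d)^L$, put $\chi_j(w)=\Phi_{L+jm}(x,(w,v_{1:jm}))$. If $Q_0,\dots,Q_\ell\subseteq\R^N$ are Borel sets of diameter at most $\epsilon$ and $E=\bigcap_{j=0}^\ell\chi_j^{-1}(Q_j)$, then
\[
\int_E\ext{D\chi_\ell(w)}\,e^{-|w|}\,dw\le Me^{\delta n}.
\]
\end{lemma}

\begin{proof}
Let $K\ge1$ be a Lipschitz constant of all maps $f(\cdot,u)$. Choose $r$ with $K^{N/r}\le e^{\delta/2}$. Fix a unit cube in $\R^{dL}$ and a set $I$ of $k$ coordinates, $1\le k\le N$. Freeze the other coordinates, and regard $g_j=\chi_j/\epsilon$ as a map on $[0,1]^k$. Then $g_j=\tilde\Phi_j\circ g_{j-1}$, where $\tilde\Phi_j(y)=\Phi_m(\epsilon y,v_{(j-1)m+1:jm})/\epsilon$. If $\epsilon\le1$ is small in terms of $m$ and $r$, then $\|\tilde\Phi_j\|_r\le K^m$.

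Apply Theorem~\ref{thm:yomdin} to $g_0$ and a unit ball containing $Q_0/\epsilon$. The number of resulting maps $\psi$ is at most some $M'$ that is independent of $x$ and of the slice. Inductively, if $\|g_{j-1}\circ\psi\|_r\le1$, then $\|g_j\circ\psi\|_r\le\kappa'K^m$ by the chain rule, where $\kappa'\ge1$ depends only on $r$. Apply the theorem to $g_j\circ\psi$ and a unit ball containing $Q_j/\epsilon$, and replace $\psi$ by its compositions with the new maps. This multiplies the number of maps by at most $\kappa(\kappa'K^m)^{N/r}$. Choose $m$ so large that this factor is at most $e^{\delta m}$ for all $k\le N$, and then fix $\epsilon$.

The slice of $E$ is now covered by the images of at most $M'e^{\delta n}$ maps $\psi$ with $\|D(\chi_\ell\circ\psi)\|\le1$. For each of them, the area formula gives
\[
\int_{\psi([0,1]^k)}\|\wedge^k\partial_{w_I}\chi_\ell\|\le\int_{[0,1]^k}\|\wedge^kD(\chi_\ell\circ\psi)\|\le1 .
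\]
Integrate over the frozen coordinates and use $\ext{D\chi_\ell}\le1+\sum_I\|\wedge^{|I|}\partial_{w_I}\chi_\ell\|$. Summing over the unit cubes with the weight $e^{-|w|}$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balance}]
By Lemma~\ref{lem:upper}, $\sT$ is finite, and it remains to show that $\Lambda\le\sH+\sT$. Let $L$ be as in the definition of compensability. Fix $\delta>0$, take $m,\epsilon,M$ from Lemma~\ref{lem:volume}, and let $\Pc$ have cells of diameter at most $\epsilon$. For $n=\ell m$, set
\[
W=U_{1:L},\qquad V=U_{L+1:L+n},\qquad Y=\big(\Pc(X_{L+jm})\big)_{0\le j\le\ell}.
\]
Since $Y$ is a function of $(X_0,W,V)$,
\begin{equation}\label{eq:three}
H(Y\mid V)\ge H(Y\mid X_0,V)=h(W\mid X_0,V)-h(W\mid X_0,V,Y).
\end{equation}
We estimate the three outer terms as $\ell\to\infty$. The second estimate below and $\E|U_0|<\infty$ also show that the differential entropies are finite.

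\emph{The record of the states.} By martingale convergence, $\sH_m(\Pc)$ is the limit as $i\to\infty$ of
\[
H\big(\Pc(X_0)\mid\Pc(X_{-m}),\dots,\Pc(X_{-im}),U_{-im+1:im}\big).
\]
For fixed $i$, this number bounds all but $2i$ terms in the chain rule for $H(Y\mid V)$. With \eqref{eq:power}, we obtain
\begin{equation}\label{eq:est1}
H(Y\mid V)\le n\sH+o(n).
\end{equation}

\emph{The later inputs.} We have $h(U_1\mid X_{\le0},U_{\le0})=\bar h-\sT$. Conditioning reduces entropy, so the chain rule gives $h(W,V\mid X_0)\ge(L+n)(\bar h-\sT)$. In particular, $W$ has a conditional density given $X_0$. Since $h(V\mid X_0)\le h(V)=n\bar h+o(n)$,
\begin{equation}\label{eq:est2}
h(W\mid X_0,V)=h(W,V\mid X_0)-h(V\mid X_0)\ge-n\sT-o(n).
\end{equation}

\emph{Expansion.} Given $(X_0,V,Y)$, the variable $W$ lies in the set $E$ of Lemma~\ref{lem:volume} formed with $x=X_0$, $v=V$, and the cells listed in $Y$. Apply \eqref{eq:gibbs} conditionally, with $\psi=\mathbf 1_E\ext{D\chi_\ell}\,e^{-|\cdot|}$. This gives
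\[
h(W\mid X_0,V,Y)\le\delta n+\log M+\E|W|-\E\log\ext{D\chi_\ell(W)} .
\]
Because $W$ has a conditional density given $X_0$, compensability a.s.\ provides a matrix $R$ with $\partial_x\Phi_L(X_0,W)=\partial_u\Phi_L(X_0,W)R$. It does not depend on $n$, and $J_{L+n}=D\chi_\ell(W)R$. Hence
\[
\log\ext{D\chi_\ell(W)}\ge\max\big\{0,\ \log\ext{J_{L+n}}-\log\ext{R}\big\}.
\]
Fatou's lemma yields $\E\log\ext{D\chi_\ell(W)}\ge n\Lambda-o(n)$, with no integrability needed for $R$. Therefore
\begin{equation}\label{eq:est3}
h(W\mid X_0,V,Y)\le n(\delta-\Lambda)+o(n).
\end{equation}

Inserting \eqref{eq:est1}, \eqref{eq:est2}, and \eqref{eq:est3} into \eqref{eq:three} gives $\sH\ge\Lambda-\sT-\delta$. As $\delta$ was arbitrary, the identity follows. The remaining assertions hold because causality is equivalent to $\sT=0$ and functional solutions have $\sH=0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

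Contractivity is not needed for an echo state network to be a generative model. With separated input weights and a little unbounded noise in the input, every reservoir matrix determines a single causal joint law of states and inputs. The Lyapunov exponents then govern the nature of that law. For every stationary input with finite entropy rate, the sum of the positive exponents splits exactly into unexplained randomness and anticipation, and the causal solutions are those in which all of it is randomness.

Two points remain open here. The exponent $\alpha$ in Theorem~\ref{thm:esp} comes from rare saturating inputs and is very small for weak noise, and we do not claim that it is optimal. Also, Theorem~\ref{thm:balance} shows that a solution without positive exponents is causal and has zero conditional entropy, but it does not by itself show that such a solution is functional.

\appendix

\section{Proofs of remarks}\label{app:remarks}

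\begin{proof}[Proof of Lemma~\ref{lem:exist}]
The laws on $\Xc^\Z\times(\R^d)^\Z$ with second marginal $\Xi$ form a weakly compact convex set. Such a law satisfies the causality condition if and only if
\[
\E\big[\phi(X_{\le t})\big(\chi(\Seq U)-\E[\chi(\Seq U)\mid U_{\le t}]\big)\big]=0
\]
for all $t$, bounded continuous $\phi$, and bounded measurable $\chi$. These conditions are linear. They pass to weak limits, because the second factor can be approximated in $L^1(\Xi)$ by bounded continuous functions. The laws of $(\Seq X^{s,x},\Seq U)$ satisfy them, and any limit point as $s\to-\infty$ also satisfies \eqref{eq:state}. So the causal solutions form a non-empty compact convex set. If $\Xi$ is stationary, this set is shift invariant, and limit points of Ces\`aro averages of shifts are stationary.
\end{proof}

\begin{proof}[Proof of the first claim in Remark~\ref{rem:sharp}]
Let $U_t=Z_te$ with iid standard Gaussian $Z_t$, and put $c=Ce$ and $b=0$. If $c_i=0$, let $A_{ii}=2$ be the only non-zero entry of $A$. The $i$-th neuron can then rest at any of the three fixed points of $\tanh(2x)$.

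If $c_i=\varsigma c_j$ with $i\ne j$ and $\varsigma=\pm1$, let $A_{ii}=\gamma\ge1$ and $A_{ij}=-\varsigma\gamma$ be the only non-zero entries. The state equation reduces to
\[
\Delta_t=\tanh(\gamma\Delta_{t-1}+c_iZ_t)-\tanh(c_iZ_t)\qquad\text{for }\Delta_t=X_{t,i}-\varsigma X_{t,j}.
\]
One causal solution has $\Delta\equiv0$. The recursion is increasing and takes values below $2$. Hence the trajectories started from $2$ at time $-n$ decrease, as $n\to\infty$, to a non-negative causal solution. Along these trajectories, $\Delta_t\ge w_t\min\{\gamma\Delta_{t-1},1\}$ with $w_t=\sech^2(|c_iZ_t|+1)$. The limit therefore satisfies $\Delta_0\ge\inf_{k\ge0}\gamma^kw_0w_{-1}\cdots w_{-k}$. If $\log\gamma>-\E\log w_0$, this is a.s.\ positive by the law of large numbers.
\end{proof}

\section{Echo state networks with large conditional entropy}\label{app:chaos}

\begin{proof}[Proof of Proposition~\ref{prop:chaos}]
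We construct a bounded function $g(s)=w\cdot\tanh(cs+b)$ whose derivative is large on logarithmic average. Let $m_1=4+\E|U_0|$ and $R=2m_1$, and define $\gamma>0$ by $2\gamma=\min_{0\le y\le1}(\sech^2y-\sech^2(y+1))$. For a large $K$, consider $\phi_*(s)=\tanh s$ and
\[
\phi_j(s)=\tanh(c_js-j+1)-\tanh(c_j's-j),\qquad j\in\Z,\quad|j|\le KR+1 .
\]
Suppose first that all $c_j$ and $c_j'$ equal $K$. Then the $\phi_j$ are positive and their sum telescopes to at most $2$. Also, $|\phi_j'(s)|\ge2\gamma K$ for $|s|\le R$ and $j=\lfloor Ks\rfloor$. The functions $\phi_j$ and $\phi_j'$ depend continuously on the slopes in the supremum norm. We can thus choose pairwise distinct slopes $c_j,c_j'>1$ such that $\sum_j|\phi_j|\le3$ on $\R$ and $\max_j|\phi_j'|\ge\gamma K$ on $[-R,R]$.

Let $D(s)$ be the largest of $|\phi_*'(s)|$ and all $|\phi_j'(s)|$. Then $D(s)\ge e^{-2|s|}$ on $\R$. Let $g$ be a linear combination of $\phi_*$ and the $\phi_j$ with independent coefficients that are uniform on $[-1,1]$. Then $|g|\le4$. Fix $s$ and integrate first over the coefficient of a function that attains $D(s)$. This shows that the mean of $(D(s)/|g'(s)|)^{1/2}$ is at most $2$. By Fubini's theorem, we can fix the coefficients so that
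\begin{equation}\label{eq:goodg}
\int_\R\big(D(s)/|g'(s)|\big)^{1/2}e^{-|s|}\,ds\le4 .
\end{equation}
Write $g(s)=w\cdot\tanh(cs+b)$, where $c$ is separated, and take the network with $C=c$ and $A=cw^\top$.

Let $\mu$ be a stationary causal solution, and put $W_t=w\cdot X_{t-1}+U_t$. Then $X_t=\tanh(cW_t+b)$ and $w\cdot X_t=g(W_t)$. Hence $\E|W_0|\le m_1$ and $\mathbb P(|W_0|\le R)\ge\frac12$. Causality gives $h(W_0)\ge h(U_0\mid X_{<0},U_{<0})=\bar h$. Moreover, $w^\top J_n=g'(W_n)\cdots g'(W_1)\,w^\top$, so $\Lambda(\mu)\ge\E\log|g'(W_0)|$. Applying \eqref{eq:gibbs} to the integrand in \eqref{eq:goodg} yields, for $\gamma K\ge1$,
\[
\Lambda(\mu)\ge\E\log D(W_0)-2(\log4+m_1-\bar h)\ge\tfrac12\log(\gamma K)-4m_1-2\log4+2\bar h .
\]
This exceeds $h_0$ if $K$ is large, and $\sH(\mu)=\Lambda(\mu)$ by Theorem~\ref{thm:balance}.
\end{proof}

\end{document}
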